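\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\edom}{\operatorname{edom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{prox}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vs}{+_{\mathrm v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\tto{\rightrightarrows}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
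\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{The averaged alternating modified reflections algorithm\\ computes the resolvent of the variational sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arag\'on Artacho and Campoy showed that the averaged alternating modified reflections algorithm computes the resolvent of the sum of two maximally monotone operators at the points where this resolvent exists. We study the algorithm without this range condition. We prove that the averages of the shadow sequence converge to a point of the common extended domain if and only if that point is the value of the resolvent of the \emph{variational} sum, and that the convergence is then strong. This happens at every point of the space when the operators have closed domains that intersect. For a class containing the subdifferentials, their monotone perturbations that are bounded on bounded sets, and the sectorial linear operators, the shadow sequence itself converges strongly. Sectoriality turns out to be necessary in the linear case, and the averages cannot be dispensed with in general.
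\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) algorithm} was extended from convex sets to monotone operators by Arag\'on Artacho and Campoy in~\cite{AC19}. Let $A,B:\Hi\tto\Hi$ be maximally monotone operators on a Hilbert space, let $\gamma>0$ and $\beta\in{]0,1[}$, and set $c:=\frac{\gamma}{2(1-\beta)}$. Given $q,x_0\in\Hi$, the iteration reads
\begin{equation}\label{eq:AAMR}
x_{n+1}:=(1-\lambda_n)x_n+\lambda_nT(x_n),\qquad T:=(2\beta J_{\gamma B_{-q}}-\Id)(2\beta J_{\gamma A_{-q}}-\Id),
\end{equation}
where $J_A:=(\Id+A)^{-1}$ and $A_{-q}:=A(\cdot+q)$. Its \emph{shadows} and \emph{averaged shadows} are
\begin{equation}\label{eq:shadows}
y_n:=J_{\gamma A}(q+x_n)\quad\text{and}\quad \bar y_n:=\frac{\sum_{k<n}\lambda_ky_k}{\sum_{k<n}\lambda_k}.
\end{equation}
According to~\cite[Theorem~3.1]{AC19}, if $\lambda_n\in[0,1]$, $\sum_n\lambda_n(1-\lambda_n)=+\infty$ and
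\begin{equation}\label{eq:range}
q\in\ran\left(\Id+c(A+B)\right),
\end{equation}
then $(x_n)$ converges weakly and $(y_n)$ converges strongly to $J_{c(A+B)}(q)$.

The range condition~\eqref{eq:range} already fails for the normal cones to two tangent discs and almost every $q$. Nevertheless, it is assumed in the subsequent analyses and extensions of the method~\cite{ABMW18,DP20,ACT21}, as it was for the earlier schemes for monotone operators in~\cite{BC08,C09}. The reason is that~\eqref{eq:range} is equivalent to $\Fix T\neq\emptyset$. The results of~\cite{BCKMS22} for inconsistent problems require a normal solution, which brings us back to~\eqref{eq:range} when the domains intersect.

More is known for subdifferentials, where function values are available. The Dykstra-like algorithm of Bauschke and Combettes~\cite{BC08}, which is~\eqref{eq:AAMR} with $\beta=\frac12$, $\gamma=\lambda_n=1$ and $x_0=0$, converges to $\Prox_{f+g}(q)$ whenever $\dom f\cap\dom g\neq\emptyset$; see also~\cite{RLY19} for the Douglas--Rachford algorithm on pathological convex programs. For general operators with a nonmaximal sum, the closest results we know are those of Moudafi and Th\'era~\cite{MT01} and of Lassonde and Nagesseur~\cite{LN13}. They give weak ergodic convergence to a zero of the extended sum for other methods, with vanishing stepsizes and under boundedness assumptions on the enlargements.

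Our aim is to identify what~\eqref{eq:AAMR} computes when~\eqref{eq:range} is dropped. The answer is the resolvent of the \emph{variational sum} $A\vs B$ of Attouch, Baillon and Th\'era~\cite{ABT94}. For arbitrary maximally monotone operators and every $p$ in a set $\D\supseteq\dom A\cap\dom B$, we prove that
\begin{equation*}
\bar y_n\rightharpoonup p\quad\Leftrightarrow\quad \bar y_n\to p\quad\Leftrightarrow\quad p=J_{c(A\vs B)}(q).
\end{equation*}
Such a point $p$ is shown to exist for \emph{every} $q$ if the domains are closed and intersect. The same is true for operators of form type (Definition~\ref{def:form}) with intersecting form domains, and in that case $y_n\to p$. Neither class requires a potential. The relaxation parameters only need to satisfy
\begin{equation}\label{eq:lambda}
\lambda_n\geq0,\qquad \sup_n\lambda_n<\frac{1+\beta}{2\beta},\qquad \sum_{n\geq 0}\lambda_n=+\infty.
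\end{equation}
This includes all the sequences allowed in~\cite{AC19}. Under~\eqref{eq:range}, the upper bound corresponds to the one found by Monteiro and Sim~\cite{MS18} for the relaxed Peaceman--Rachford method.

Since $\|x_n\|\to+\infty$ when~\eqref{eq:range} fails, Fej\'er monotonicity is not available. Instead, we compare the first $n$ iterates with the solution of the Yosida-regularized problem of Brezis, Crandall and Pazy~\cite{BCP70}, with a regularization parameter of order $1/\sum_{k<n}\lambda_k$. A Tauberian argument then leads from the averages to the shadows.

The paper is organized in four further sections. Section~\ref{sec:prelim} presents the variational sum and the classes of operators that we use. The main theorem is proved in Section~\ref{sec:main}, and its sharpness is examined in Section~\ref{sec:sharp}. Section~\ref{sec:parallel} deals with finitely many operators.

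\section{Preliminaries}\label{sec:prelim}

In what follows, $\Hi$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Our notation is that of~\cite{BC17}. In particular, $N_U$ and $P_U$ are the normal cone to and the projector onto a closed convex set $U$. The following two facts will be used freely.

\begin{fact}\label{fact:basic}
A monotone operator $A$ is maximally monotone if and only if $\ran(\Id+A)=\Hi$. In that case $\overline{\dom A}$ and $\overline{\ran A}$ are convex, and $\gra A$ is sequentially closed in the weak--strong topology. The resolvents of maximally monotone operators are exactly the mappings $\frac12(\Id+R)$ with $R:\Hi\to\Hi$ nonexpansive. A continuous monotone mapping defined on all of $\Hi$ is maximally monotone, and so is its sum with any maximally monotone operator.
\end{fact}
\begin{proof}
See~\cite[Chapters~20--25]{BC17}.
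\end{proof}

\begin{fact}[Krasnosel'ski\u{\i}--Mann iteration]\label{fact:KM}
Let $R:\Hi\to\Hi$ be nonexpansive and let $x_{n+1}=(1-\alpha_n)x_n+\alpha_nR(x_n)$, with $\alpha_n\geq 0$, $\sup_n\alpha_n<1$ and $\sum_n\alpha_n=+\infty$. Then $\|x_n-R(x_n)\|\to\inf_x\|x-R(x)\|$. If $\Fix R\neq\emptyset$, then $(x_n)$ converges weakly to a fixed point.
\end{fact}
\begin{proof}
The first assertion is due to Borwein, Reich and Shafrir~\cite{BRS92}. For the second one, see~\cite[Section~5.2]{BC17}.
\end{proof}

For the rest of this section, $A$ and $B$ are maximally monotone. The \emph{Yosida approximation} of index $r>0$ is ${}^r\!A:=\frac1r(\Id-J_{rA})$, and we put ${}^0\!A:=A$. Thus, $u\in{}^r\!A(p)$ if and only if $u\in A(p-ru)$. For $\sigma=(r,s)$ with $r,s\geq0$ and $|\sigma|:=r+s>0$, the operator $S_\sigma:={}^r\!A+{}^s\!B$ is maximally monotone.

\begin{definition}[\cite{ABT94}]
The \emph{variational sum} $A\vs B$ is the monotone operator whose graph consists of the strong limits, as $\sigma\to0$, of families $(p_\sigma,w_\sigma)\in\gra S_\sigma$.
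\end{definition}

Since the resolvents $J_{cS_\sigma}$ are nonexpansive, for all $c>0$ and $p,q\in\Hi$ we have
\begin{equation}\label{eq:varres}
p=J_{c(A\vs B)}(q)\quad\Leftrightarrow\quad J_{cS_\sigma}(q)\to p\ \text{ as }\sigma\to0.
\end{equation}

The next definition is a variant of the requirement that all the $\varepsilon$-enlargements~\cite{BIS97} of $A$ be nonempty at a point.

\begin{definition}
The \emph{extended domain} $\edom A$ is the set of those $z\in\Hi$ such that, for every $\varepsilon>0$, there is some $w\in\Hi$ with
\begin{equation}\label{eq:edom}
\ip{u-w}{a-z}\geq-\varepsilon\left(1+\|a-z\|^2\right),\quad\forall (a,u)\in\gra A.
\end{equation}
\end{definition}

By monotonicity, $\dom A\subseteq\edom A$. If $z\in\edom A$, Young's inequality provides, for every $\varepsilon>0$, a constant $C_\varepsilon$ such that
\begin{equation}\label{eq:lower}
\ip{u}{a-z}\geq-\varepsilon\|a-z\|^2-C_\varepsilon,\quad\forall (a,u)\in\gra A.
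\end{equation}

\begin{lemma}\label{lem:liminf}
For each $n$, let $\E_n$ denote a weighted average over finitely many points $(a,u)\in\gra A$. If $\sup_n\E_n\|a\|^2<+\infty$ and $\E_na\rightharpoonup z\in\edom A$, then $\liminf_n\E_n\ip{u}{a-z}\geq0$.
\end{lemma}
\begin{proof}
Averaging~\eqref{eq:edom} gives $\E_n\ip{u}{a-z}\geq\ip{w}{\E_na-z}-C\varepsilon$, with $C$ independent of $n$ and $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We now introduce two properties. The first one will give the existence of the limit, and the second one will allow us to remove the averages.

\begin{definition}\label{def:tame}
Let $z\in\edom A$ and set $\omega_z(a,u):=1+\|a-z\|^2+|\ip{u}{a-z}|$. We say that $A$ is
\begin{enumerate}[label=(\roman*)]
\item \emph{tame at $z$} if, for every $R>0$, the closed convex hull of
$$\{a\in\Hi:\omega_z(a,u)\leq R\text{ for some }u\in A(a)\}$$
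is contained in $\edom A$;
\item \emph{nearly cyclic at $z$} if, for every $R>0$, there is some $K$ such that all finite families $(a_0,u_0),\ldots,(a_N,u_N)\in\gra A$ with $\max_k\|a_k\|\leq R$ satisfy
\begin{equation}\label{eq:cyclic}
\sum_{k<N}\ip{u_k}{a_{k+1}-a_k}\leq K\Big(\omega_z(a_0,u_0)+\omega_z(a_N,u_N)+\sum_{k<N}\rho_k\sqrt{\omega_z(a_k,u_k)}\Big),
\end{equation}
where $\rho_k:=\left(\|a_{k+1}-a_k\|^2+\ip{a_{k+1}-a_k}{u_{k+1}-u_k}\right)^{1/2}$.
\end{enumerate}
\end{definition}

Our main examples come from the classical framework of variational inequalities~\cite{L69}.

\begin{definition}\label{def:form}
Let $V$ be a Hilbert space continuously, but not necessarily densely, embedded in $\Hi$. Let $f:V\to{]-\infty,+\infty]}$ be proper, lower semicontinuous and convex. Let $L:\dom f\to V^*$ be monotone and satisfy, for all $a,a'\in\dom f$,
\begin{equation}\label{eq:garding}
\ip{La-La'}{a-a'}+\|a-a'\|^2\geq\alpha\|a-a'\|_V^2,\qquad \|La\|_{V^*}\leq\psi(\|a\|)(1+\|a\|_V),
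\end{equation}
for some $\alpha>0$ and some nondecreasing real function $\psi$. A maximally monotone operator $A$ is \emph{of form type}, with data $(V,f,L)$ and \emph{form domain} $\dom f$, if every $(a,u)\in\gra A$ satisfies
\begin{equation}\label{eq:form}
a\in\dom f\quad\text{and}\quad \ip{u}{y-a}\leq\ip{La}{y-a}+f(y)-f(a),\quad\forall y\in\dom f.
\end{equation}
\end{definition}

\begin{example}[Operators of form type]\label{ex:form}\hfill
\begin{enumerate}[label=(\roman*)]
\item Taking $V=\Hi$, every maximally monotone operator $\partial f+L$, with $L:\dom f\to\Hi$ monotone and bounded on bounded sets, is of form type.
\item\label{ex:sectorial} Let $A:\dom A\to\Hi$ be linear and maximally monotone, and set $\|x\|_A^2:=\|x\|^2+\ip{Ax}{x}$. We call $A$ \emph{sectorial} if there is some $K$ with $|\ip{Ax}{y}|\leq K\|x\|_A\|y\|_A$ for all $x,y\in\dom A$. Such an operator is of form type, by the standard construction of~\cite[Chapter~VI]{Kato}. Indeed, let $V$ be the completion of $\dom A$ for $\|\cdot\|_A$, and let $\iota:V\to\Hi$ extend the inclusion. The form $\ip{x+Ax}{y}$ extends to a bounded form $\mathfrak a$ on $V$ with $\mathfrak a(\xi,\xi)=\|\xi\|_V^2$. If $\iota\xi=0$, then $\mathfrak a(\cdot,\xi)$ vanishes on $\dom A$, so $\xi=0$. Hence $V$ embeds in $\Hi$, and we take $f=0$ and the continuous extension $L:V\to V^*$ of $A$.
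\end{enumerate}
\end{example}

\begin{proposition}\label{prop:classes}
If $\dom A$ is closed, then $A$ is tame at every point of $\dom A$. If $A$ is of form type, then it is tame and nearly cyclic at every point of its form domain.
\end{proposition}
\begin{proof}
A closed domain is convex by Fact~\ref{fact:basic}, which gives the first assertion. For the second one, fix $z\in\dom f$ and $\varepsilon\in{]0,1]}$, and define
$$g_{z,\varepsilon}(a):=f(a)-f(z)+\ip{Lz}{a-z}+\varepsilon\alpha\|a-z\|_V^2$$
for $a\in V$, with $g_{z,\varepsilon}:=+\infty$ outside $V$. The sublevel sets of this convex function are weakly compact in $V$, so it is lower semicontinuous on $\Hi$. By monotonicity, $\ip{La-Lz}{a-z}\geq\varepsilon\ip{La-Lz}{a-z}$. Hence, \eqref{eq:garding} and~\eqref{eq:form} yield
\begin{equation}\label{eq:g}
\ip{u}{a-z}\geq g_{z,\varepsilon}(a)-\varepsilon\|a-z\|^2,\quad\forall(a,u)\in\gra A.
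\end{equation}
As $g_{z,\varepsilon}(z)=0$, this function has an $\varepsilon$-subgradient $w\in\Hi$ at $z$, and $w$ satisfies~\eqref{eq:edom}. Therefore, $\dom f\subseteq\edom A$.

By~\eqref{eq:g}, we have $g_{z,1}(a)\leq\omega_z(a,u)$ on $\gra A$. The sublevel sets of $g_{z,1}$ are closed convex subsets of $\dom f$, so $A$ is tame at $z$. Since $f$ has a continuous affine minorant on $V$, the same inequality gives $\|a\|_V^2+|f(a)|\leq C\omega_z(a,u)$ for some constant $C$. Finally, consider a family as in~\eqref{eq:cyclic}. Adding~\eqref{eq:form} at two consecutive points and using~\eqref{eq:garding}, we get $\alpha\|a_{k+1}-a_k\|_V^2\leq\rho_k^2$. Thus,
$$\ip{u_k}{a_{k+1}-a_k}\leq f(a_{k+1})-f(a_k)+\alpha^{-1/2}\psi(R)(1+\|a_k\|_V)\rho_k,$$
and~\eqref{eq:cyclic} follows by summation.
\end{proof}

\section{The AAMR method without the range condition}\label{sec:main}

Throughout this section, $A$ and $B$ are maximally monotone, \eqref{eq:lambda} holds, and
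$$\D:=\edom A\cap\edom B.$$
Indices with $\lambda_n=0$ affect neither the iterates nor the averages, so we discard them.

We first normalize the problem. The Yosida approximation of index $r$ of $\gamma A_{-q}$ is $\gamma({}^{\gamma r}\!A)_{-q}$, whence $(\gamma A_{-q})\vs(\gamma B_{-q})=\gamma(A\vs B)_{-q}$. Moreover, $\edom(\gamma A_{-q})=\edom A-q$, and the properties in Definition~\ref{def:tame} pass from $A$ at $z$ to $\gamma A_{-q}$ at $z-q$. Hence, until Theorem~\ref{th:main}, we assume that
$$q=0\quad\text{and}\quad\gamma=1.$$
We shall use the notation
$$\kappa:=2(1-\beta)=\frac1c,\quad \theta:=\frac{1+\beta}2,\quad \tau_n:=2\beta\lambda_n,\quad t_n:=\sum_{k<n}\tau_k,\quad M_n[\xi]:=\frac1{t_n}\sum_{k<n}\tau_k\xi_k.$$
By~\eqref{eq:lambda}, we have $\delta:=\theta-\frac12\sup_n\tau_n>0$, $\tau_n<2$ and $t_n\to+\infty$. The letter $C$ denotes constants that may change from line to line, but depend neither on the iteration indices nor on~$\sigma$.

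\subsection{Comparison with the regularized problems}

To each $x\in\Hi$ we associate the vectors
$$a:=J_A(x),\quad b:=J_B(2\beta a-x),\quad u:=x-a,\quad v:=2\beta a-x-b,\quad d:=a-b,\quad m:=\frac{a+b}2,$$
and we write $a_n,b_n,\ldots$ when $x=x_n$. Then $u\in A(a)$, $v\in B(b)$ and $T(x)=x-2\beta d$, so
$$x_{n+1}=x_n-\tau_nd_n\quad\text{and}\quad y_n=a_n.$$
A direct computation shows that $u+v=\beta d-\kappa m$ and
\begin{equation}\label{eq:identity}
\ip{d}{x}-\ip{a}{u}-\ip{b}{v}=\|a\|^2+\|b\|^2-2\beta\ip{a}{b}=\theta\|d\|^2+\kappa\|m\|^2.
\end{equation}
The vectors $u,v,d,m$ depend linearly on $(x,a,b)$, so~\eqref{eq:identity} also holds for the differences $\Delta x,\Delta a,\ldots$ corresponding to two points. By monotonicity,
\begin{align}
\ip{\Delta d}{\Delta x}&\geq\theta\|\Delta d\|^2+\kappa\|\Delta m\|^2,\label{eq:coco}\\
\ip{\Delta d}{\Delta x}&\geq(1-\beta)\left(\|\Delta a\|^2+\|\Delta b\|^2+\ip{\Delta a}{\Delta u}+\ip{\Delta b}{\Delta v}\right).\label{eq:coco2}
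\end{align}
For any $z\in\Hi$, identity~\eqref{eq:identity} also gives
\begin{equation}\label{eq:energy}
\En_k(z):=\ip{u_k}{a_k-z}+\ip{v_k}{b_k-z}=\ip{d_k}{x_k-\beta z}-\theta\|d_k\|^2-\kappa\ip{m_k}{m_k-z}.
\end{equation}
Since $2\tau_k\ip{d_k}{x_k-\beta z}=\|x_k-\beta z\|^2-\|x_{k+1}-\beta z\|^2+\tau_k^2\|d_k\|^2$, summation yields
\begin{equation}\label{eq:mean}
M_n[\En(z)]+\delta M_n[\|d\|^2]+\kappa M_n[\ip{m}{m-z}]+\frac{\|x_n-\beta z\|^2}{2t_n}\leq\frac{\|x_0-\beta z\|^2}{2t_n}.
\end{equation}

The regularized problems satisfy a similar relation. For $\sigma=(r,s)$, let $p_\sigma:=J_{cS_\sigma}(0)$. There exist $(a_\sigma,u_\sigma)\in\gra A$ and $(b_\sigma,v_\sigma)\in\gra B$ such that
$$a_\sigma=p_\sigma-ru_\sigma,\qquad b_\sigma=p_\sigma-sv_\sigma,\qquad u_\sigma+v_\sigma=-\kappa p_\sigma.$$
Setting $e_\sigma:=r\|u_\sigma\|^2+s\|v_\sigma\|^2$, we obtain
\begin{gather}
\|a_\sigma-p_\sigma\|+\|b_\sigma-p_\sigma\|\leq\sqrt{|\sigma|e_\sigma},\label{eq:close}\\
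\ip{u_\sigma}{a_\sigma-z}+\ip{v_\sigma}{b_\sigma-z}+\kappa\ip{p_\sigma}{p_\sigma-z}+e_\sigma=0,\quad\forall z\in\Hi.\label{eq:path}
\end{gather}

\begin{proposition}\label{prop:bounds}
Let $z\in\D$. Then the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\|x_n\|^2=O(t_n)$, $M_n[\omega_z(a,u)+\omega_z(b,v)]=O(1)$ and $d_n\to0$;
\item $p_\sigma$, $e_\sigma$, $\omega_z(a_\sigma,u_\sigma)$ and $\omega_z(b_\sigma,v_\sigma)$ are bounded for $|\sigma|\leq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By~\eqref{eq:lower}, we have $\En_k(z)\geq-\varepsilon\left(2\|m_k-z\|^2+\frac12\|d_k\|^2\right)-C_\varepsilon$. Also, $2\ip{m_k}{m_k-z}\geq\|m_k-z\|^2-\|z\|^2$. With $\varepsilon=\min\{\kappa/8,\delta\}$, inequality~\eqref{eq:mean} gives
$$\frac\delta2M_n[\|d\|^2]+\frac\kappa4M_n[\|m-z\|^2]+\frac{\|x_n-\beta z\|^2}{2t_n}\leq C.$$
It also shows that $M_n[\En(z)]$ is bounded above. By~\eqref{eq:lower}, the negative parts of the two summands of $\En_k(z)$ have bounded means. Hence, so do their absolute values.

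By~\eqref{eq:coco}, the mapping $x\mapsto d(x)$ is monotone and continuous, so the closure of its range is convex. This closure contains $0$, because $M_n[d]=(x_0-x_n)/t_n\to0$. Again by~\eqref{eq:coco}, the mapping $\Id-2\theta d$ is nonexpansive. Applying Fact~\ref{fact:KM} to it, with $\alpha_n=\tau_n/(2\theta)$, we get $d_n\to0$.

(ii) If $|\sigma|\leq1$, then $\|a_\sigma-z\|^2+\|b_\sigma-z\|^2\leq4\|p_\sigma-z\|^2+2e_\sigma$, by~\eqref{eq:close}. Inserting~\eqref{eq:lower} with a small $\varepsilon$ into~\eqref{eq:path}, we find that $p_\sigma$ and $e_\sigma$ are bounded. The first two terms in~\eqref{eq:path} are then bounded below and have a bounded sum, so they are bounded.
\end{proof}

The next result links the algorithm with the variational sum. It does not assume that either of them has a limit.

\begin{proposition}\label{prop:track}
Suppose that $\D\neq\emptyset$. Let $\sigma_j\to0$ and $n_j\to\infty$ be such that $|\sigma_j|t_{n_j}\to1$. If either $e_{\sigma_j}\to0$ or $\|x_n\|^2=o(t_n)$, then
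$$M_{n_j}\big[\|m-p_{\sigma_j}\|^2\big]\to0.$$
\end{proposition}
\begin{proof}
We omit the index $j$. By monotonicity, and since $a_k=m_k+\frac12d_k$ and $b_k=m_k-\frac12d_k$,
\begin{align*}
0&\leq\ip{u_k-u_\sigma}{a_k-a_\sigma}+\ip{v_k-v_\sigma}{b_k-b_\sigma}\\
&=\En_k(p_\sigma)+\ip{u_k}{p_\sigma-a_\sigma}+\ip{v_k}{p_\sigma-b_\sigma}+\kappa\ip{p_\sigma}{m_k-p_\sigma}-\tfrac12\ip{u_\sigma-v_\sigma}{d_k}-e_\sigma.
\end{align*}
We apply $M_n$, and use~\eqref{eq:mean} with $z=p_\sigma$, together with~\eqref{eq:close} and $M_n[d]=(x_0-x_n)/t_n$. This gives
$$\kappa M_n\big[\|m-p_\sigma\|^2\big]\leq\frac{\|x_0-\beta p_\sigma\|^2}{2t_n}+\sqrt{|\sigma|e_\sigma}\,M_n\big[\|u\|+\|v\|\big]+\frac{\|u_\sigma-v_\sigma\|\,\|x_0-x_n\|}{2t_n}.$$
Let $X_n:=1+\max_{k\leq n}\|x_k\|$. By Proposition~\ref{prop:bounds}, we have $M_n[\|u\|+\|v\|]\leq CX_n$. Further, $\min\{\|u_\sigma\|,\|v_\sigma\|\}\leq\sqrt{e_\sigma/|\sigma|}$ and $u_\sigma+v_\sigma$ is bounded, so $\|u_\sigma-v_\sigma\|\leq2\sqrt{e_\sigma/|\sigma|}+C$. Therefore,
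$$M_n\big[\|m-p_\sigma\|^2\big]\leq C\left(\frac{X_n}{t_n}+\sqrt{e_\sigma}\,\frac{X_n}{\sqrt{t_n}}\right).$$
Both $e_\sigma$ and $X_n/\sqrt{t_n}$ are bounded, and by assumption one of them tends to $0$.
\end{proof}

\subsection{From the averages to the shadows}

We now show that the shadows of nearly cyclic operators oscillate slowly, in the sense of the classical Tauberian theorems~\cite[Chapter~VI]{Hardy}. The difficulty is that~\eqref{eq:cyclic} applies only to bounded families, while the shadows are so far only known to be bounded in the mean.

\begin{proposition}\label{prop:tauber}
Suppose that $A$ and $B$ are nearly cyclic at some $z\in\D$. Then $\|d_n\|^2=O(1/t_n)$. If, in addition, $M_n[\|m-p\|^2]\to0$ for some $p\in\Hi$, then $m_n\to p$.
\end{proposition}
\begin{proof}
Write $\Delta\xi_k:=\xi_{k+1}-\xi_k$, and set
\begin{gather*}
\omega_k:=\omega_z(a_k,u_k)+\omega_z(b_k,v_k),\qquad \nu_k:=\|d_k\|^2-\|d_{k+1}\|^2,\\
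\varrho_k:=\left(\|\Delta a_k\|^2+\|\Delta b_k\|^2+\ip{\Delta a_k}{\Delta u_k}+\ip{\Delta b_k}{\Delta v_k}\right)^{1/2}.
\end{gather*}
We have $\ip{\Delta d_k}{\Delta x_k}=\frac{\tau_k}2\left(\nu_k+\|\Delta d_k\|^2\right)$, so~\eqref{eq:coco} yields $\frac\delta\theta\ip{\Delta d_k}{\Delta x_k}\leq\frac{\tau_k}{2}\nu_k$. By~\eqref{eq:coco2},
\begin{equation}\label{eq:rho}
\varrho_k^2\leq C\tau_k\nu_k.
\end{equation}
In particular, $(\|d_k\|)$ is nonincreasing.

Suppose that $Y_n:=\sqrt{t_n}\|d_n\|$ is unbounded. Then there are indices $n$ such that $Y_n=\max_{k\leq n}Y_k$ and $Y_n$ is as large as we wish. For such an index, set
$$t:=t_n,\qquad\eta:=\|d_n\|,\qquad W:=\sqrt t/\eta,$$
so that $Y_n=t/W=W\eta^2$. As $\eta\leq\|d_0\|$, we may assume that $W\geq4$ and $t/W\geq6$. If $t/2\leq t_k\leq t$, then $\eta\leq\|d_k\|\leq\sqrt2\eta$. Together with Proposition~\ref{prop:bounds}, this implies
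$$\sum_{t/2\leq t_k<t}\left(\frac{\tau_k\omega_k}t+\frac{\nu_k}{\eta^2}\right)\leq C.$$
The interval $[t/2,t[$ contains at least $t/(12W)$ disjoint half-open intervals of length $3W$. Hence, one of them, say $I$, satisfies
\begin{equation}\label{eq:window}
\sum_{t_k\in I}\tau_k\omega_k\leq CW\quad\text{and}\quad\sum_{t_k\in I}\nu_k\leq\frac{C\eta^2W}t=\frac CW.
\end{equation}
The indices $k$ with $t_k$ in a given third of $I$ have total weight $\sum\tau_k\geq W-2\geq W/2$. We can thus choose $t_i$ in the first third and $t_j$ in the last third such that $\omega_i,\omega_j\leq C$. Note that $t_j-t_i\geq W$. By~\eqref{eq:rho}, \eqref{eq:window} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
\sum_{k=i}^{j-1}\varrho_k\leq\sum_{k=i}^{j-1}\varrho_k\sqrt{\omega_k}\leq C.
\end{equation}
Consequently, $\|a_k\|,\|b_k\|\leq C$ for $i\leq k\leq j$. We may then apply~\eqref{eq:cyclic} to both operators, with a radius independent of $n$, to obtain
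$$\sum_{k=i}^{j-1}\big(\ip{u_k}{\Delta a_k}+\ip{v_k}{\Delta b_k}\big)\leq C.$$
For these indices, $u_k-x_k=-a_k$ and $v_k+x_k=2\beta a_k-b_k$ are bounded. Using~\eqref{eq:length} and summing by parts, we deduce that
$$C\geq\sum_{k=i}^{j-1}\ip{x_k}{\Delta d_k}=\ip{x_j}{d_j}-\ip{x_i}{d_i}+\sum_{k=i}^{j-1}\tau_k\|d_k\|^2+\sum_{k=i}^{j-1}\tau_k\ip{d_k}{\Delta d_k}.$$
The first two terms on the right are bounded, since $|\ip{x_k}{d_k}|\leq C\omega_k$ by~\eqref{eq:energy}. The last sum is bounded by~\eqref{eq:length}. The remaining sum is at least $W\eta^2=Y_n$. Thus $Y_n\leq C$, a contradiction which proves the first assertion.

Now let $\varepsilon\in{]0,\frac12[}$, and consider the indices $k<n$ with $t_k\geq(1-\varepsilon)t_n$. By~\eqref{eq:rho}, each of them satisfies
$$\|m_n-m_k\|\leq\sum_{l=k}^{n-1}\varrho_l\leq C\sqrt{t_n-t_k}\,\|d_k\|\leq C\sqrt\varepsilon,$$
with $C$ independent of $\varepsilon$. Their total weight is at least $\varepsilon t_n-2$. Hence, for large $n$, one of them satisfies $\|m_k-p\|^2\leq t_nM_n[\|m-p\|^2]/(\varepsilon t_n-2)$. It follows that $\limsup_n\|m_n-p\|\leq C\sqrt\varepsilon$, and $\varepsilon$ was arbitrary.
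\end{proof}

\subsection{The convergence theorem}

We can now state our main result, in which $q$ and $\gamma$ are again arbitrary. Assertion~(i) relies on standard arguments, and is included so that the statement contains~\cite[Theorem~3.1]{AC19}.

\begin{theorem}[AAMR splitting for the variational sum]\label{th:main}
Let $A,B:\Hi\tto\Hi$ be maximally monotone with $\D=\edom A\cap\edom B\neq\emptyset$, as is the case if $\dom A\cap\dom B\neq\emptyset$. Let $\gamma>0$, $\beta\in{]0,1[}$ and $c=\frac\gamma{2(1-\beta)}$, and let $(\lambda_n)$ satisfy~\eqref{eq:lambda}. Given any $q,x_0\in\Hi$, define $(x_n)$, $(y_n)$ and $(\bar y_n)$ by~\eqref{eq:AAMR} and~\eqref{eq:shadows}. For $p\in\Hi$, consider the statements
\begin{enumerate}[label=(\alph*)]
\item $p=J_{c(A\vs B)}(q)$;
\item $\sum_{k<n}\lambda_k\|y_k-p\|^2\big/\sum_{k<n}\lambda_k\to0$, and hence $\bar y_n\to p$;
\item $\bar y_n\rightharpoonup p$.
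\end{enumerate}
Then the following hold:
\begin{enumerate}[label=(\roman*)]
\item $x_{n+1}-x_n\to0$. Under~\eqref{eq:range}, $x_n\rightharpoonup x^\star\in\Fix T$ and $y_n\to J_{\gamma A}(q+x^\star)=J_{c(A+B)}(q)$. Otherwise, $\|x_n\|\to+\infty$.
\item For every $p\in\D$, statements (a), (b) and (c) are equivalent.
\item If $q\in\overline{\ran}\left(\Id+c(A+B)\right)$, then (a) and (b) hold for some $p\in\Hi$.
\item If $A$ and $B$ are tame at a common point, then $A\vs B$ is maximally monotone, and (a) and (b) hold for some $p\in\D$.
\item If $A$ and $B$ are nearly cyclic at a common point, then (b) implies that $y_n\to p$.
\end{enumerate}
\end{theorem}
\begin{proof}
We normalize to $q=0$ and $\gamma=1$. Since $d_n\to0$, the sequences $y_n=a_n$, $b_n$ and $m_n$ are interchangeable in all the assertions. Likewise, $a_\sigma-p_\sigma\to0$ and $b_\sigma-p_\sigma\to0$ as $\sigma\to0$, by~\eqref{eq:close} and Proposition~\ref{prop:bounds}.

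(i) We have $x_{n+1}-x_n=-\tau_nd_n\to0$. If $d(x)=0$, then $a=b$ and $u+v=-\kappa a$, so $a=J_{c(A+B)}(0)$. Conversely, if $u\in A(p)$ and $-\kappa p-u\in B(p)$, then $d(p+u)=0$. Thus,~\eqref{eq:range} holds exactly when $d$ has a zero. In that case, Fact~\ref{fact:KM} gives $x_n\rightharpoonup x^\star$ with $d(x^\star)=0$, and~\eqref{eq:coco} gives $\kappa\|m_n-J_A(x^\star)\|^2\leq\ip{d_n}{x_n-x^\star}\to0$. On the other hand, if $(x_n)$ has a bounded subsequence, then any weak cluster point is a zero of the maximally monotone mapping $d$.

(ii) Clearly, (b) implies (c). Assume (c). Lemma~\ref{lem:liminf}, applied to $A$ and to $B$, shows that $\liminf_nM_n[\En(p)]\geq0$. Moreover, $M_n[\ip{m}{m-p}]=M_n[\|m-p\|^2]+o(1)$. Hence, \eqref{eq:mean} with $z=p$ yields both (b) and $\|x_n\|^2=o(t_n)$. Given any sequence $\sigma_j\to0$, we can choose $n_j$ with $|\sigma_j|t_{n_j}\to1$, because $\tau_n<2$. Proposition~\ref{prop:track} and (b) then give $p_{\sigma_j}\to p$. By~\eqref{eq:varres}, this proves~(a).

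Assume now (a), so that $p_\sigma$, $a_\sigma$ and $b_\sigma$ converge to $p$. Take $\sigma_n:=(1/t_n,0)$. By Lemma~\ref{lem:liminf}, applied to single points, and~\eqref{eq:path} with $z=p$, we have $e_{\sigma_n}\to0$. Thus, (b) follows from Proposition~\ref{prop:track}.

(iii) Given $\varepsilon>0$, pick $z\in\Hi$, $w_1\in A(z)$ and $w_2\in B(z)$ with $\|\kappa z+w_1+w_2\|\leq\varepsilon$. By monotonicity, the sum of the first two terms in~\eqref{eq:path} is at least $\ip{w_1+w_2}{p_\sigma-z}+o(1)$. Hence, $e_\sigma+\kappa\|p_\sigma-z\|^2\leq\varepsilon\|p_\sigma-z\|+o(1)$, and
$$\limsup_{\sigma\to0}\left(e_\sigma+\frac\kappa2\|p_\sigma-z\|^2\right)\leq\frac{\varepsilon^2}{2\kappa}.$$
As $\varepsilon$ is arbitrary, $e_\sigma\to0$ and $(p_\sigma)$ is Cauchy. Its limit satisfies (a) by~\eqref{eq:varres}, and (b) by Proposition~\ref{prop:track}.

(iv) The family $(p_\sigma)_{|\sigma|\leq1}$ is bounded. Let $\sigma_j,\sigma_j'\to0$ be such that $p_{\sigma_j}\rightharpoonup p$ and $p_{\sigma_j'}\rightharpoonup p'$, and set $\hat p:=\frac12(p+p')$. Closed convex sets are weakly closed, so tameness and Proposition~\ref{prop:bounds}(ii) imply that $\hat p\in\D$. We take $z=\hat p$ in~\eqref{eq:path}, average over $\sigma\in\{\sigma_j,\sigma_j'\}$ with equal weights, and apply Lemma~\ref{lem:liminf} to these averages. We obtain
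$$\limsup_j\left(\|p_{\sigma_j}-\hat p\|^2+\|p_{\sigma_j'}-\hat p\|^2+\ip{\hat p}{p_{\sigma_j}+p_{\sigma_j'}-2\hat p}\right)\leq0.$$
The last term tends to $0$. Therefore, $p=p'\in\D$ and both sequences converge strongly. This shows that $p_\sigma\to p$ as $\sigma\to0$, which is (a), and (b) follows from~(ii). Since the argument applies to every $q$, the operator $\Id+c(A\vs B)$ is surjective, so $A\vs B$ is maximally monotone.

(v) This is Proposition~\ref{prop:tauber}.
\end{proof}

In the next two corollaries, the parameters and the sequences are those of Theorem~\ref{th:main}.

\begin{corollary}[Operators with closed domains]\label{cor:closed}
Let $A$ and $B$ be maximally monotone operators with closed domains. If $\dom A\cap\dom B\neq\emptyset$, then $A\vs B$ is maximally monotone and $\bar y_n\to J_{c(A\vs B)}(q)$ for all $q,x_0\in\Hi$. Otherwise, the graph of $A\vs B$ is empty.
\end{corollary}
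\begin{proof}
The first assertion follows from Proposition~\ref{prop:classes} and Theorem~\ref{th:main}(iv). Taking limits along $\sigma=(0,s)$ and $\sigma=(r,0)$ shows that $\dom(A\vs B)\subseteq\overline{\dom A}\cap\overline{\dom B}$, which gives the second one.
\end{proof}

\begin{corollary}[Operators of form type]\label{cor:form}
Let $A$ and $B$ be of form type, with data $(V_1,f_1,L_1)$ and $(V_2,f_2,L_2)$, and suppose that $Q:=\bigcap_i\dom f_i\neq\emptyset$. Then, for all $q,x_0\in\Hi$, the shadow sequence $(y_n)$ converges strongly to $J_{c(A\vs B)}(q)$. This is the unique point $p\in Q$ such that
\begin{equation}\label{eq:VI}
\ip{q-p}{z-p}\leq c\sum_i\big(\ip{L_iz}{z-p}+f_i(z)-f_i(p)\big),\quad\forall z\in Q.
\end{equation}
\end{corollary}
\begin{proof}
The convergence to $p:=J_{c(A\vs B)}(q)$ follows from Proposition~\ref{prop:classes} and Theorem~\ref{th:main}(iv)--(v). After undoing the normalization, \eqref{eq:path} provides points $(a_\sigma,u_\sigma)\in\gra A$ and $(b_\sigma,v_\sigma)\in\gra B$ with $a_\sigma,b_\sigma\to p$ and
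$$\limsup_{\sigma\to0}\ c\big(\ip{u_\sigma}{a_\sigma-z}+\ip{v_\sigma}{b_\sigma-z}\big)\leq\ip{q-p}{p-z},\quad\forall z\in Q.$$
We bound the left-hand side from below by means of~\eqref{eq:g} and the lower semicontinuity of the functions $g_{z,\varepsilon}$. This shows that $p\in Q$ and, letting $\varepsilon\to0$, that~\eqref{eq:VI} holds. If $p'$ is another solution, we take $z=\frac12(p+p')$ in both inequalities and add them. By convexity, we get $\frac12\|p-p'\|^2\leq0$.
\end{proof}

\begin{remark}
When $V_i=\Hi$ and $L_i=0$, the solution of~\eqref{eq:VI} is $\Prox_{c(f_1+f_2)}(q)$, in agreement with the identity $\partial f_1\vs\partial f_2=\partial(f_1+f_2)$ from~\cite{ABT94}. Thus, Corollary~\ref{cor:form} contains the result of~\cite{BC08} recalled in the introduction.
\end{remark}

\section{Sharpness of the results}\label{sec:sharp}

Our first result shows that it is not enough for one of the operators to be tame. It also shows that, among linear operators, the class in Corollary~\ref{cor:form} cannot be enlarged.

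\begin{theorem}[Characterization for linear operators]\label{th:linear}
Let $A:\dom A\to\Hi$ be linear and maximally monotone. Fix $\gamma$, $\beta$ and $(\lambda_n)$ as in Theorem~\ref{th:main}, and fix $x_0\in\Hi$ and $q\neq0$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $A$ is sectorial;
\item $(y_n)$ converges strongly for every $B$ of form type whose form domain meets $\dom A$;
\item $(\bar y_n)$ converges weakly whenever $B=N_U$ for a two-dimensional subspace $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Example~\ref{ex:form}\ref{ex:sectorial} and Corollary~\ref{cor:form}, (i) implies (ii). Since $0\in U\cap\dom A$, (ii) implies (iii). Suppose that (iii) holds and (i) fails. On $\dom A$, consider the bilinear forms
$$(x|y):=\ip xy+\frac c2\big(\ip{Ay}x+\ip{Ax}y\big),\qquad \chi(x,y):=\frac c2\big(\ip{Ay}x-\ip{Ax}y\big).$$
The first one is an inner product whose norm is equivalent to $\|\cdot\|_A$. The second one is unbounded for this norm, since $A$ is not sectorial. Let $X$ be the completion of $\dom A$, and let $\iota:X\to\Hi$ be the continuous extension of the inclusion. The set
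$$\Omega:=\{h=(h_1,h_2)\in X^2:\ \iota h_1,\iota h_2\text{ are linearly independent and }\ip q{\iota h_1}\neq0\}$$
is open. It is nonempty, because $\dom A$ is infinite-dimensional and, by maximality, dense in $\Hi$.

For $h\in\Omega$, let $\varphi_n(h):=\ip q{\bar y_n}$, where the algorithm is run with $U=\operatorname{span}\{\iota h_1,\iota h_2\}$. Each $\varphi_n$ is continuous, as $P_U$ depends continuously on $h$. By (iii), $(\varphi_n)$ has a pointwise limit $\varphi$. By Baire's theorem, $\varphi$ is continuous at some $h^\star\in\Omega$.

Let $G:=((h_i|h_j))_{i,j}$ and $g:=(\ip q{\iota h_i})_i$. If $h\in\Omega\cap(\dom A)^2$, a point $p=\xi_1h_1+\xi_2h_2$ satisfies $q-p-cAp\in U^\perp$ if and only if
$$\left(G+\chi(h)\begin{pmatrix}0&1\\-1&0\end{pmatrix}\right)\xi=g.$$
This system is solvable, so~\eqref{eq:range} holds and Theorem~\ref{th:main}(i) gives
\begin{equation}\label{eq:phi}
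\varphi(h)=\ip qp=\frac{\det G}{\det G+\chi(h)^2}\,g^\top G^{-1}g.
\end{equation}
The functions $\det G$ and $g^\top G^{-1}g$ are continuous and positive on $\Omega$.

Let $O$ be the intersection of $(\dom A)^2$ with any open ball in $\Omega$ centered at $h^\star$, and pick $h\in O$. There are arbitrarily small $x,y\in\dom A$ for which $\chi(x,y)$ takes any prescribed value, and
$$\chi(h_1+x,h_2+y)+\chi(h_1-x,h_2-y)=2\chi(h)+2\chi(x,y).$$
Hence, $\chi$ is unbounded above and below on the convex set $O$. Being continuous along segments, it takes every real value there. By~\eqref{eq:phi}, both $0$ and the positive value of $g^\top G^{-1}g$ at $h^\star$ are cluster values of $\varphi$ at $h^\star$. This contradicts the continuity of $\varphi$ at that point.
\end{proof}

Next we show that the averages cannot be replaced by the shadows in Theorem~\ref{th:main}(ii) and~(iii). We use the polynomials from Fej\'er's construction of divergent Fourier series~\cite[Chapter~VIII]{Zygmund}, together with the following classical result.

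\begin{fact}[Realization formula]\label{fact:real}
Let $\phi(\zeta)=\sum_{j\geq0}\phi_j\zeta^j$ be holomorphic and bounded by $1$ in modulus on the unit disc. Then there are a complex Hilbert space $\mathcal K$ and a linear operator $(\xi,\eta)\mapsto(\phi_0\xi+G\eta,\ \xi h+F\eta)$ on $\C\oplus\mathcal K$, of norm at most $1$, such that $\phi_j=GF^{j-1}h$ for all $j\geq1$.
\end{fact}
\begin{proof}
See~\cite[Chapter~6]{AM02}.
\end{proof}

\begin{theorem}[Unbounded shadows]\label{th:unbounded}
Let $\beta=\frac12$, $\gamma=1$, $\lambda_n=\lambda\in{]0,\frac32[}$ and $x_0=0$. There exist a Hilbert space $\Hi$, a maximally monotone operator $A$ with linear graph and a closed subspace $U$ such that, for $B=N_U$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $\ran(\Id+A+B)$ is dense, and $\bar y_n\to J_{A\vs B}(q)=0\in\dom A\cap\dom B$ for all $q\in\Hi$;
\item $(y_n)$ is unbounded for some $q\in\Hi$.
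\end{enumerate}
\end{theorem}
\begin{proof}
Fix $n\geq2/\lambda$ and let $N:=\lfloor\lambda n/2\rfloor$. The sums $\sum_{j=1}^N\sin(jt)/j$ are bounded uniformly in $N$ and $t$. Hence, there is an absolute constant $C_0$ such that
$$\phi(\zeta):=\frac1{C_0}\sum_{j=1}^N\frac{\zeta^{N-j}-\zeta^{N+j}}j$$
is bounded by $1$ on the unit disc. The partial sums $\Phi_k:=\phi_0+\cdots+\phi_k$ satisfy
\begin{equation}\label{eq:fejer}
C_0\Phi_k\geq\sum_{|k-N|<j\leq N}\frac1j\geq\log\frac N{|k-N|+1}.
\end{equation}
We apply Fact~\ref{fact:real} and regard $\C\oplus\mathcal K$ as a real Hilbert space. The mapping $R(\xi,\eta):=(\phi_0\xi+G\eta,-\xi h-F\eta)$ is nonexpansive, so $\frac12(\Id+R)$ is the resolvent of a maximally monotone operator $A'$ with linear graph.

Run the algorithm for $A'$ and the normal cone to $U':=\C\oplus\{0\}$, with $q=(1,0)$. It reads $x_{k+1}=x_k-\lambda\left(P_{U'}x_k+(\Id-P_{U'})y_k\right)$. Therefore, $x_k=(0,\eta_k)$, where $\eta_0=0$ and
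$$\eta_{k+1}=\left(1-\tfrac\lambda2\right)\eta_k+\tfrac\lambda2(h+F\eta_k).$$
By induction, $\eta_n=\E\big[\sum_{j<Z}F^jh\big]$, where $Z$ is a binomial random variable with parameters $n$ and $\lambda/2$. The first component of $y_n$ is thus $\frac12(1+\E\Phi_Z)$. Since $\E|Z-N|\leq\sqrt n+1$, inequality~\eqref{eq:fejer} and Jensen's inequality give
\begin{equation}\label{eq:large}
\|y_n\|>\ell_n:=\frac1{2C_0}\log\frac{\lfloor\lambda n/2\rfloor}{\sqrt n+2}.
\end{equation}

Now set $\Hi_n:=\C\oplus\mathcal K\oplus\C$, $A_n:=A'\times N_{\{0\}}$ and $U_n:=\{(\xi,0,\varepsilon\xi):\xi\in\C\}$, with $q=(1,0,0)$. For $\varepsilon=0$ we recover the previous iterates. By continuity, we can fix $\varepsilon>0$ such that~\eqref{eq:large} still holds. Then $\dom A_n\cap U_n=\{0\}$, and $(A_n+N_{U_n})(0)$ contains $(\{0\}\oplus\{0\}\oplus\C)+U_n^\perp=\Hi_n$.

Let $\Hi$ and $U$ be the Hilbert direct sums of the spaces $\Hi_n$ and $U_n$, and let $A$ be the operator whose resolvent is the direct sum of the mappings $J_{A_n}$. Then $(A+N_U)(0)$ contains all the finitely supported vectors. By Theorem~\ref{th:main}(iii), the nonexpansive mapping $J_{A\vs B}$ is defined everywhere and $\bar y_n\to J_{A\vs B}(q)$ for all $q$. By Theorem~\ref{th:main}(i), this mapping vanishes on a dense set, which proves~(i). Finally, $q\mapsto y_n$ is a bounded linear operator on $\Hi$ of norm at least $\ell_n$, and $\ell_n\to+\infty$. The uniform boundedness principle yields~(ii).
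\end{proof}

\begin{remark}
Two questions are not settled here: whether the averages can be removed in Corollary~\ref{cor:closed}, and whether Theorem~\ref{th:main}(ii) extends to points outside $\D$.
\end{remark}

\section{Parallel AAMR splitting without the range condition}\label{sec:parallel}

We finish by transferring our results to the parallel algorithm of~\cite[Theorem~4.1]{AC19}.

\begin{theorem}[Parallel AAMR splitting]
Let $A_1,\ldots,A_N:\Hi\tto\Hi$ be maximally monotone, and let $\gamma$, $\beta$, $c$ and $(\lambda_n)$ be as in Theorem~\ref{th:main}. Given $q,x_{1,0},\ldots,x_{N,0}\in\Hi$, set $p_n:=\frac1N\sum_{i=1}^Nx_{i,n}$ and
$$x_{i,n+1}:=(1-\lambda_n)x_{i,n}+\lambda_n\left(2\beta J_{\gamma(A_i)_{-q}}-\Id\right)(2\beta p_n-x_{i,n}),\quad i=1,\ldots,N.$$
Then the following hold:
\begin{enumerate}[label=(\roman*)]
\item If the domains of the operators are closed and have a common point, then the averages $\sum_{k<n}\lambda_k(q+p_k)/\sum_{k<n}\lambda_k$ converge strongly.
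\item If each $A_i$ is of form type with data $(V_i,f_i,L_i)$, and $Q:=\bigcap_i\dom f_i\neq\emptyset$, then $(q+p_n)$ converges strongly to the unique solution of~\eqref{eq:VI} with $c/N$ in place of $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\boldsymbol D$ be the diagonal of $\Hi^N$ and let $\boldsymbol B:=A_1\times\cdots\times A_N$. As observed in~\cite{AC19}, the iteration is~\eqref{eq:AAMR} for the pair $(N_{\boldsymbol D},\boldsymbol B)$ and the point $(q,\ldots,q)$, and every component of its shadow equals $q+p_n$. In case~(i), Corollary~\ref{cor:closed} applies. In case~(ii), the operator $\boldsymbol B$ is of form type, with the product space $\prod_iV_i$, the separable sum of the functions $f_i$ and the product of the mappings $L_i$. Hence Corollary~\ref{cor:form} applies, and the factor $1/N$ comes from the inner product on $\boldsymbol D$.
\end{proof}

\end{document}
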